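\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathcal{T}}
\begin{document}
\title{Near-optimal Probing for Non-stationary Service Curves of Non-additive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-stationary service curves describe what a network offers during a transient phase. The minimal probing method of Becker and Fidler estimates them with an accuracy that is governed by the deviation of the service from additivity. For two links in series, this deviation can be almost as large as the service itself. This paper removes the dependence on additivity. We consider a discrete-time min-plus linear system, a fixed horizon $t$, and fluid probes that meet independent replicas of the service. Given a coarse bound $M$ on the service, a tolerance $\zeta>0$, and $\varepsilon\le 1/4$, our method returns with high confidence a service curve with violation probability at most $\varepsilon$. Any curve that exceeds it by more than $\zeta$ at $k$ of the $t$ time instants has violation probability at least $(1-\gamma)\varepsilon k/t$, where $\gamma\in(0,1)$ can be chosen freely. No factor above one is possible in place of $1-\gamma$ in general. Up to logarithmic factors, the method sends $t^2/(\varepsilon\gamma^2)$ adaptive probes, and it only records whether each probe has left the system by time $t$. For $\gamma\le1/20$ and $\zeta<M/(4t)$, we prove that this number is necessary in the worst case, even for two links in series and even if all departures are observed.
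\end{abstract}

\section{Introduction}
\label{sec:introduction}
A short flow often ends before the network has reached its steady state. Its performance is then decided by start-up effects, such as the time a radio needs to wake up. The network calculus~\cite{chang,leboudec} expresses service by curves, and Becker and Fidler~\cite{becker} introduced non-stationary service curves to cover such transient phases. Since the internals of a network are rarely known, these curves have to be estimated from probe traffic.

The main result of~\cite{becker} on estimation is the minimal probing method, which is applied to cellular networks in~\cite{becker2}. Burst probes first give an optimistic curve. A probe of that shape is then sent, and a quantile of its backlog is subtracted from the curve. The result is a valid service curve, and the subtracted amount is bounded in terms of the deviation of the service from additivity. The same work proves that tandem systems are super-additive but in general not additive. To our knowledge, this is the strongest published guarantee for random, non-stationary, non-additive service. It leaves open whether the loss due to non-additivity is unavoidable, how close an estimate can come to the stated goal of a Pareto efficient curve, and how many probes this takes.

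In this work, we answer these questions for min-plus linear systems in discrete time that regenerate independently. We call a curve efficient if beating it at a fraction of the time instants costs nearly the same fraction of the permitted violation probability $\varepsilon$. Theorem~\ref{thm:upper} gives a method, layered probing, that finds such a curve up to a relative slack $\gamma$ and a tolerance $\zeta>0$. Apart from a coarse bound on its size, nothing is assumed about the distribution of the service, and the deviation from additivity does not appear in the result. For horizon $t$, the number of probes is $t^2/(\varepsilon\gamma^2)$ times logarithmic factors. Theorem~\ref{thm:lower} shows that, for small $\gamma$ and $\zeta$, only the logarithmic factors can be improved. A single additive link needs about $t$ times fewer probes. Hence, non-additivity increases the measurement effort but does not limit the accuracy. Our results are analytical, and we have not optimized the constants or the logarithmic factors, which are large.

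Sec.~\ref{sec:model} introduces the model and the notion of efficiency. Sec.~\ref{sec:estimation} states and proves both theorems, and Sec.~\ref{sec:conclusion} concludes. Related work is credited where it is used.

\section{System Model}
\label{sec:model}
We adopt the setting of~\cite{becker} (Sec.~\ref{sec:processes}) and then specify what an estimate has to achieve (Sec.~\ref{sec:efficient}).

\subsection{Service Processes and Probes}
\label{sec:processes}
Time is discrete and data are fluid. A probe is a non-decreasing cumulative arrival function $A$ with $A(0)=0$, and $A(\tau,u)=A(u)-A(\tau)$. The system is min-plus linear, i.e., its departures are
\begin{equation}
D(u)=\min_{\tau\in[0,u]}\{A(\tau)+S(\tau,u)\},
\label{eq:linear}
\end{equation}
where $S$ is a non-negative random service process with $S(u,u)=0$. Each probe starts at a regeneration point and meets a fresh replica of $S$ that is independent of the probe and of the past. The process is additive if $S(s,u)=S(s,\tau)+S(\tau,u)$ for all $s\le\tau\le u$, and super-additive if this holds with $\ge$.

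We fix a horizon $t\ge1$ and write $\T=\{0,\dots,t-1\}$ and $X(\tau)=S(\tau,t)$. By~\eqref{eq:linear}, the backlog $B(t)=A(t)-D(t)$ is
\begin{equation}
B(t)=\max_{\tau\in[0,t]}\{A(\tau,t)-X(\tau)\}.
\label{eq:backlog}
\end{equation}
We take $X$ to be non-increasing, which is automatic for super-additive service. For other processes, $X(\tau)$ stands for $\min_{s\le\tau}S(s,t)$. This replacement leaves $D(t)$ unchanged for every probe.

A curve is a function $g$ on $\T$, where we permit the value $-\infty$. We say that $X$ \emph{violates} $g$ if $X(\tau)<g(\tau)$ for some $\tau\in\T$, and we denote the probability of this event by $V(g)$.

Any curve can be \emph{tested} with one probe. Let $\bar g(\tau)=\max\{0,g(\tau),\dots,g(t-1)\}$ and $\bar g(t)=0$. Since $X$ is non-negative and non-increasing, it violates $g$ if and only if it violates $\bar g$. The probe $A(\tau)=\bar g(0)-\bar g(\tau)$ has $A(\tau,t)=\bar g(\tau)$, so that by~\eqref{eq:backlog}
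\begin{equation}
B(t)>0\iff X\text{ violates }g.
\label{eq:test}
\end{equation}

\subsection{Efficient Service Curves}
\label{sec:efficient}
If $V(f)\le\varepsilon$ and we set $f(t)=0$, then~\eqref{eq:linear} yields
\begin{equation*}
\Prob\Bigl[D(t)\ge\min_{\tau\in[0,t]}\{A(\tau)+f(\tau)\}\Bigr]\ge1-\varepsilon.
\end{equation*}
Thus, $\mathcal S^\varepsilon(\tau,t)=f(\tau)$ is a non-stationary service curve at time $t$ in the sense of~\cite{becker}. The zero curve also has this property, so a second condition is needed to ensure that $f$ is large.

\begin{defn}[Efficiency]
\label{def:efficient}
A curve $f$ is $(\gamma,\zeta)$-efficient at level $\varepsilon$ if $V(f)\le\varepsilon$ and every curve $g$ satisfies
\begin{equation}
V(g)\ge(1-\gamma)\,\varepsilon\,\frac{|\{\tau\in\T:g(\tau)>f(\tau)+\zeta\}|}{t}.
\label{eq:efficient}
\end{equation}
\end{defn}

If $f$ is efficient, so is the non-negative, monotone curve $\bar f$. The proportional form of~\eqref{eq:efficient} resembles the core in the allocation of public goods~\cite{fain}. It has three direct consequences.

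First, a curve that exceeds $f+\zeta$ everywhere has violation probability at least $(1-\gamma)\varepsilon$. This is an approximate form of weak Pareto efficiency.

Second, no time instant is neglected. Applying~\eqref{eq:efficient} to a curve that is finite only at $\tau$ gives
\begin{equation}
\Prob[X(\tau)<y]<(1-\gamma)\varepsilon/t\ \Longrightarrow\ f(\tau)\ge y-\zeta.
\label{eq:pointwise}
\end{equation}
For example, the model-based Chernoff curve of~\cite{becker} with parameter $\varrho$ exceeds $X(\tau)$ with probability less than $\varrho\varepsilon$. It therefore lies below $f+\zeta$ whenever $\varrho\le(1-\gamma)/t$.

Third, $f$ provides accurate backlog bounds for all deterministic arrivals at once. Let $B^\xi(t)$ be the $(1-\xi)$-quantile of the backlog caused by $A$. For $0<\xi<(1-\gamma)\varepsilon/t$,
\begin{equation*}
B^\varepsilon(t)\le\max_{\tau\in[0,t]}\{A(\tau,t)-f(\tau)\}\le B^\xi(t)+\zeta.
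\end{equation*}
The left inequality follows from $V(f)\le\varepsilon$. For the right one, $g(\tau)=A(\tau,t)-B^\xi(t)$ has $V(g)\le\xi$, so that~\eqref{eq:efficient} forces $g\le f+\zeta$.

Maximal curves of the same level are in general incomparable~\cite{becker}, and an efficient curve need not dominate a given curve of level $\varepsilon$ at every instant.

\section{Measurement-based Estimation}
\label{sec:estimation}
Service curves of min-plus linear systems have been estimated from constant rate probes in the deterministic~\cite{liebeherr} and the stationary case~\cite{luebben}. These estimates are convex. Minimal probing~\cite{becker,becker2} also recovers non-convex shapes. In statistics, simultaneous bounds for a random vector go back to the tolerance regions of Wald and Tukey~\cite{wald,tukey}, which need complete samples of the vector. A probe, in contrast, reveals only the maximum in~\eqref{eq:backlog} at time $t$. Learning from maxima is studied for auctions~\cite{blum,cherapanamjeri}, using the identity of the winner and independence of the bids. Neither is available here. Our main result is the following.

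\begin{thm}[Layered probing]
\label{thm:upper}
Consider a system as in Sec.~\ref{sec:processes}. Let $\varepsilon\in(0,1/4]$, $\gamma,\delta\in(0,1)$, and $0<\zeta\le M$ be given, where $\Prob[S(0,t)\le M]\ge\varepsilon$. There is an adaptive randomized method that sends
\begin{equation*}
N=O\biggl(\frac{t^2}{\varepsilon\gamma^2}\log^{12}\frac{tM}{\varepsilon\gamma\delta\zeta}\biggr)
\end{equation*}
probes of at most $M$ bits each, observes for each probe only whether $B(t)>0$, and returns a $(\gamma,\zeta)$-efficient curve at level $\varepsilon$ with probability at least $1-\delta$. The implied constant is absolute.
\end{thm}

Any upper bound on $S(0,t)$ can serve as $M$. Alternatively, a burst at time zero reveals a sample of $S(0,t)$, and the largest of $k$ such samples is admissible except with probability $4^{-k}$. The next theorem shows that the polynomial dependence on $t$, $\varepsilon$, and $\gamma$ is optimal.

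\begin{thm}[Necessary number of probes]
\label{thm:lower}
Let $\varepsilon\in(0,1/4]$, $\gamma\in(0,1/20]$, $\delta\in(0,1/64]$, and $\zeta\in[0,1)$. Consider an adaptive randomized method that sends at most $N$ probes and observes their entire departure processes. If it returns a $(\gamma,\zeta)$-efficient curve at level $\varepsilon$ with probability at least $1-\delta$ for every tandem of two additive links with $S(0,t)\le4t$, then
\begin{equation*}
N\ge\frac{t^2}{5120\,\varepsilon\gamma^2}\ln\frac{t}{32\delta}.
\end{equation*}
\end{thm}

We first show where minimal probing fails (Sec.~\ref{sec:minimal}). We then reduce efficiency to dividing the violation probability evenly among the time instants (Sec.~\ref{sec:loads}). The resulting shares can be measured (Sec.~\ref{sec:onebit}) and steered to within a constant factor (Sec.~\ref{sec:fit}). Repeating this step proves Theorem~\ref{thm:upper} (Sec.~\ref{sec:layered}). Sec.~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Throughout, $p=\varepsilon/t$, $[x]_+=\max\{0,x\}$, and $\|\cdot\|$ is the Euclidean norm.

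\subsection{Limits of Minimal Probing}
\label{sec:minimal}
Take any non-increasing $X$ with $X(u)=0$ for $u\ge t$ and $X(0)\le R$ for a constant $R$. Consider the additive links
\begin{align*}
S^1(\tau,u)&=X(\tau)-X(u),\\
S^2(\tau,u)&=R\,[u-\max\{\tau,t-1\}]_+.
\end{align*}
The second link is the deterministic sleep scheduler of~\cite{becker}. In series, they have the service process
\begin{equation}
\min_{s\in[\tau,u]}\{S^1(\tau,s)+S^2(s,u)\}=
\begin{cases}0,&u<t,\\X(\tau),&u\ge t.\end{cases}
\label{eq:tandem}
\end{equation}
Hence, $D(u)=0$ for $u<t$ and $D(u)=D(t)$ for $u\ge t$.

Let $X(\tau)=t-\tau$. The burst estimate $S(0,t)-S(0,\tau)$ of~\cite{becker} equals $t$ for all $\tau\in\T$. The probe derived from it sends $t$ bits in the last slot and leaves a backlog of $t-1$. Minimal probing therefore returns the value $1$ for all $\tau\in\T$, however often the probes are repeated. By~\eqref{eq:pointwise}, an efficient curve is at least $t-\tau-\zeta$.

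\subsection{Layers and Loads}
\label{sec:loads}
For the proof of Theorem~\ref{thm:upper}, we may assume $X\le M$. Indeed, a test for $\min\{X,M\}$ is obtained by declaring a violation if the curve exceeds $M$ somewhere and using~\eqref{eq:test} otherwise. No probe then carries more than $M$ bits. A curve that is valid for $\min\{X,M\}$ is valid for $X$. Further, $V(g)$ is unchanged if $g\le M$, and all other $g$ satisfy~\eqref{eq:efficient} since $V(g)\ge\Prob[X(0)\le M]\ge\varepsilon$.

Up to the end of Sec.~\ref{sec:layered}, we choose the unit of data so that $\zeta=2$. Let $\alpha\ge8$ be the smallest integer such that
\begin{equation}
2^\alpha\ge\max\Bigl\{M,\frac t\delta,\frac{t}{\kappa p}\Bigr\},
\label{eq:alpha}
\end{equation}
where
\begin{equation*}
\beta=\frac{\gamma}{36\alpha},\qquad\kappa=\frac{\beta^2}{10^4\alpha}.
\end{equation*}
Then $\alpha$ is at most a constant times the logarithm in Theorem~\ref{thm:upper}. We also set $H=4^\alpha\ge4\alpha M$ and $\sigma^2=8\alpha^6$.

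A \emph{layer} is a curve $h$ that is finite on a non-empty set $\mathcal A\subseteq\T$ and $-\infty$ elsewhere. It defines the random variables
\begin{equation*}
y_\tau=[h(\tau)-X(\tau)]_+^{\alpha},\qquad Y=1+\sum_{\tau\in\T}y_\tau.
\end{equation*}
The layer charges the fraction $y_\tau/Y$ of a sample $X$ to instant $\tau$ and passes the fraction $1/Y$ on to the next layer. For layers $h_1,\dots,h_J$ with variables $y_{j,\tau}$ and $Y_j$, define
\begin{equation*}
w_j=\prod_{i=1}^j\frac1{Y_i},\qquad s_\tau=\sum_{j=1}^Jw_{j-1}\frac{y_{j,\tau}}{Y_j},\qquad L_\tau=\E[s_\tau],
\end{equation*}
where $w_0=1$. We call $L_\tau$ the \emph{load} of $\tau$. Since $\sum_\tau w_{j-1}y_{j,\tau}/Y_j=w_{j-1}-w_j$, it holds that
\begin{equation}
\sum_{\tau\in\T}s_\tau=1-w_J.
\label{eq:shares}
\end{equation}

\begin{lem}[Even loads imply efficiency]
\label{lem:loads}
If $L_\tau\ge(1-\gamma)p$ for all $\tau\in\T$ and $\sum_\tau L_\tau\le(1-\gamma/4)\varepsilon$, then $f=\max_jh_j-2$ is $(\gamma,2)$-efficient at level $\varepsilon$.
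\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:loads}]
If $X$ violates $f$, then $y_{j,\tau}>2^\alpha$ for some $j$ and $\tau$, so that $w_J\le2^{-\alpha}\le\gamma/4$. With~\eqref{eq:shares},
\begin{equation*}
(1-\gamma/4)V(f)\le\E[1-w_J]\le(1-\gamma/4)\varepsilon.
\end{equation*}
Next, let $g>f+2$ on a set $\mathcal K\subseteq\T$. If $s_\tau>0$ for some $\tau\in\mathcal K$, then $X(\tau)<\max_jh_j(\tau)<g(\tau)$. As the $s_\tau$ sum to at most one, $\sum_{\tau\in\mathcal K}s_\tau$ is at most the indicator of a violation of $g$. Taking expectations gives $V(g)\ge(1-\gamma)p|\mathcal K|$.
\end{proof}

Now suppose that some layers have been fixed and leave the weight $w=w_J$, where
\begin{equation}
\E[w]\ge1-\varepsilon.
\label{eq:weight}
\end{equation}
We regard a further layer on $\mathcal A$ as a vector $h\in\mathbb R^{\mathcal A}$. For $\tau\in\mathcal A$, define
\begin{equation*}
m_\tau(h)=\E\Bigl[w\,\frac{y_\tau}{Y}\Bigr],\qquad G_\tau(h)=\E\Bigl[w\Bigl(\frac{y_\tau}{Y}\Bigr)^{1-1/\alpha}\Bigr].
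\end{equation*}
The layer adds the loads $m$. We steer them through $G$, which is close to $m$ and is the gradient of a convex function. Equalizing probabilities by a convex potential is an idea from semi-discrete optimal transport~\cite{aurenhammer}. The stochastic gradient methods of~\cite{genevay,genans} for that problem use complete samples.

\begin{lem}[Convex potential]
\label{lem:convex}
The function $\Phi(h)=\E[wY^{1/\alpha}]$ is convex, its gradient is $G$, and $G$ is $\alpha$-Lipschitz. Further,
\begin{equation}
G_\tau/2-2^{-\alpha}\le m_\tau\le G_\tau\le1.
\label{eq:compare}
\end{equation}
If $h$ attains its maximum at $\tau$ and $h(\tau)>H$, then $G_\tau(h)>p$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $z_\tau=[h(\tau)-X(\tau)]_+$. Then $Y^{1/\alpha}$ is the $\ell_\alpha$-norm of the vector $(1,z)$. Its entries are non-negative and convex in $h$, so $Y^{1/\alpha}$ is convex. The partial derivatives are $x_\tau^{\alpha-1}$, where $x_\tau=z_\tau/Y^{1/\alpha}\in[0,1]$. The Hessian is $(\alpha-1)Y^{-1/\alpha}\operatorname{diag}(x_\tau^{\alpha-2})$ minus a positive semidefinite matrix of rank one, so its eigenvalues are at most $\alpha$. These derivatives are bounded, so the properties carry over to the expectation.

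For $x\in[0,1]$ we have $x^{\alpha-1}/2-2^{-\alpha}\le x^\alpha\le x^{\alpha-1}$, as seen by distinguishing $x\ge1/2$ and $x<1/2$. This gives~\eqref{eq:compare}.

For the last claim, $y_\tau\ge(h(\tau)-M)^\alpha$ and $Y\le(t+1)h(\tau)^\alpha$. With~\eqref{eq:weight} and $(1-M/H)^\alpha\ge3/4$, we obtain $G_\tau\ge m_\tau\ge9/(16(t+1))>1/(4t)\ge p$.
\end{proof}

\subsection{Estimating Loads from One Bit}
\label{sec:onebit}
A test does not tell at which instant a violation occurred. To recover this information on average, we perturb all instants independently and correlate the outcome with the perturbations, as in one-point gradient estimation~\cite{flaxman}. The scale of the perturbation is itself random and is spread over all orders of magnitude. This is why $M/\zeta$ enters only logarithmically.

All variables called $U$ below are independent unit exponentials, drawn anew for each probe. For each fixed layer $j$, let $a_j(\tau)=h_j(\tau)-(U_{j,\tau}/U'_j)^{1/\alpha}$. Given $X$, this curve is not violated with probability $\E[e^{-U'_j(Y_j-1)}\mid X]=1/Y_j$. Hence, none of the $a_j$ is violated with probability $w$.

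Let $\lambda_0=(4H)^{-\alpha}$ and draw $\lambda$ independently from the density $e^{-\lambda}/(\Lambda\lambda)$ on $[\lambda_0,\infty)$. The normalizing constant satisfies
\begin{equation*}
1\le e^{-1}\ln(1/\lambda_0)\le\Lambda\le1+\ln(1/\lambda_0)\le2\alpha^2.
\end{equation*}
We test the pointwise maximum of the curves $a_j$ and of
\begin{equation*}
a(\tau)=h(\tau)-(U_\tau/\lambda)^{1/\alpha}.
\end{equation*}
Let $I\in\{0,1\}$ indicate a violation. For $\theta\in\{1,1-1/\alpha\}$ and $\tau\in\mathcal A$, define
\begin{equation}
Z_\tau=\frac{\Lambda}{\Gamma(\theta)}\,\phi(U_\tau)\,I,\qquad\phi(u)=\theta u^{\theta-1}-u^\theta,
\label{eq:estimator}
\end{equation}
where $\Gamma$ is the gamma function. Note that $\Gamma(\theta)\ge1$.

\begin{lem}[One-bit estimator]
\label{lem:estimator}
Assume~\eqref{eq:weight} and $h\le H$. Then $\E[Z_\tau]=m_\tau(h)-b_\tau$ for $\theta=1$ and $\E[Z_\tau]=G_\tau(h)-b_\tau$ for $\theta=1-1/\alpha$. In both cases, $0\le b_\tau\le2^{-\alpha}$ and
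\begin{equation}
\E[Z_\tau^2]\le\sigma^2(\varepsilon+\|m(h)\|_1).
\label{eq:variance}
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:estimator}]
The curve $a$ is not violated if and only if $U_s\ge\lambda y_s$ for all $s$. The derivative of $u^\theta e^{-u}$ is $\phi(u)e^{-u}$. Therefore, $\E[\phi(U_\tau)]=0$ and
\begin{align*}
\E[\phi(U_\tau)I\mid X,\lambda]&=-\E[\phi(U_\tau)(1-I)\mid X,\lambda]\\
&=w\,(\lambda y_\tau)^\theta e^{-\lambda(Y-1)}.
\end{align*}
Averaging over $\lambda$ gives
\begin{equation*}
\E[Z_\tau\mid X]=\frac{w}{\Gamma(\theta)}\int_{\lambda_0}^\infty(\lambda y_\tau)^\theta e^{-\lambda Y}\frac{d\lambda}{\lambda}.
\end{equation*}
With lower limit zero, the right-hand side would be $w(y_\tau/Y)^\theta$. As $y_\tau\le H^\alpha$, the omitted part is at most $(\lambda_0H^\alpha)^\theta/\theta\le2\cdot4^{1-\alpha}\le2^{-\alpha}$. This proves the claims on the mean.

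We have $|\phi(u)|\le\max\{u,u^{-1/\alpha}\}$. Thus, $|\phi(u)|\le\alpha$ on $[\alpha^{-\alpha},\alpha]$, and the remaining $u$ contribute at most
\begin{equation*}
\int_0^{\alpha^{-\alpha}}\!u^{-2/\alpha}du+\int_\alpha^\infty\!u^2e^{-u}du\le4\alpha^2e^{-\alpha}\le\alpha^2\varepsilon
\end{equation*}
to $\E[\phi(U_\tau)^2]$. It follows that $\E[Z_\tau^2]\le4\alpha^6(\E[I]+\varepsilon)$. Finally, $\E[\lambda]\le1/\Lambda\le1$ and $\min\{1,Y-1\}\le2(Y-1)/Y$ yield
\begin{align*}
\E[I]&=1-\E[w]+\E\bigl[w(1-e^{-\lambda(Y-1)})\bigr]\\
&\le\varepsilon+\E[w\min\{1,Y-1\}]\le\varepsilon+2\|m(h)\|_1,
\end{align*}
which proves~\eqref{eq:variance}.
\end{proof}

\subsection{Fitting a Layer}
\label{sec:fit}
Let $d=|\mathcal A|$. Given targets $r\in(0,p]^{\mathcal A}$, we seek $h$ with $G(h)\approx r$. We use inexact proximal steps~\cite{rockafellar} with a doubling regularization parameter, a device for obtaining small gradients that is due to~\cite{allenzhu}, see also~\cite{davis}. An additional difficulty here is that the noise~\eqref{eq:variance} is large whenever $h$ is too high.

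Set $K=4\alpha$, $\mu_k=2^{k-3\alpha}$, and
\begin{equation*}
\rho=\frac{2\kappa p}{3t\sigma^2},\qquad n=\Bigl\lceil\frac2\rho\ln\frac1\kappa\Bigr\rceil.
\end{equation*}
Let $c_0=0\in\mathbb R^{\mathcal A}$. Phase $k=0,\dots,K-1$ starts at $h=c_k$ and performs $n$ updates
\begin{equation}
h\leftarrow\min\Bigl\{H,\ h-\rho(h-c_k)-\frac{\rho}{\mu_k}(Z-r)\Bigr\}.
\label{eq:update}
\end{equation}
The minimum is taken coordinatewise, and $Z$ is given by~\eqref{eq:estimator} with $\theta=1-1/\alpha$ for a fresh probe at the current $h$. The last iterate is $c_{k+1}$.

\begin{lem}[Fitting]
\label{lem:fit}
Assume~\eqref{eq:weight}. With probability at least $1/2$, it holds that $\|G(c_K)-r\|_1\le\beta dp$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $x_k$ minimize the strongly convex function $\Phi(h)-\langle r,h\rangle+\mu_k\|h-c_k\|^2/2$. Then
\begin{equation}
q_k:=G(x_k)-r=\mu_k(c_k-x_k).
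\label{eq:prox}
\end{equation}
We write $Q_k=dp^2+\|q_k\|^2$.

We have $x_k\le H$. Otherwise, at a largest coordinate of $x_k$, the middle expression in~\eqref{eq:prox} is positive by Lemma~\ref{lem:convex}, while the right one is negative. Also $x_0\ge0$, since at a negative coordinate $G_\tau=0$ and the two expressions again have opposite signs. Hence, $\|q_0\|\le\mu_0H\sqrt d\le\kappa p\sqrt d$ and $Q_0\le(1+\kappa)dp^2$.

\emph{i) One phase.} We condition on the history before phase $k$ and omit the index $k$. Define
\begin{equation*}
\nu=\kappa pd/t,\qquad v=\mu(h-x),\qquad u=v+\nu\mathbf1.
\end{equation*}
Then $2^{-\alpha}\le\nu\le\kappa p$ and $3\rho d\sigma^2=2\nu$. By~\eqref{eq:prox}, the update~\eqref{eq:update} without the minimum maps $u$ to $u-\rho(Z-G(x)+v)$. Taking the minimum cannot increase $\|u\|$, since $x-(\nu/\mu)\mathbf1\le H$.

Given the current $h$, Lemma~\ref{lem:estimator} gives $\E[Z]=G(h)-b$ with $0\le b\le\nu$. We use three estimates. Since $G$ is non-negative and is the gradient of a convex function,
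\begin{equation}
\langle u,G(h)-G(x)\rangle\ge\nu(\|G(h)\|_1-\|G(x)\|_1).
\label{eq:est1}
\end{equation}
Next,
\begin{equation}
\langle u,v-b\rangle=\|u\|^2-\langle u,\nu\mathbf1+b\rangle\ge\tfrac12\|u\|^2-2\nu^2d.
\label{eq:est2}
\end{equation}
Finally,~\eqref{eq:variance}, $m\le G$, and $\|G(x)\|^2\le\|G(x)\|_1$ give
\begin{multline}
\E\|Z-G(x)+v\|^2\le6\|u\|^2+6\nu^2d\\
+3d\sigma^2(\varepsilon+\|G(h)\|_1+\|G(x)\|_1).
\label{eq:est3}
\end{multline}
We expand the squared norm of the next value $u'$ and insert~\eqref{eq:est1}--\eqref{eq:est3}. The terms in $\|G(h)\|_1$ cancel because $3\rho^2d\sigma^2=2\rho\nu$, which is the purpose of the shift by $\nu$. With $\rho\le1/12$,
\begin{equation*}
\E\|u'\|^2\le\bigl(1-\tfrac\rho2\bigr)\|u\|^2+\tfrac\rho2\bigl(9\nu^2d+4\nu\varepsilon+8\nu\|G(x)\|_1\bigr).
\end{equation*}
Here, $\nu^2d\le\kappa Q$ and $\nu\varepsilon=\kappa dp^2\le\kappa Q$. Further, $\|G(x)\|_1\le\varepsilon+\sqrt d\|q\|$ and $\nu\sqrt d\|q\|\le\kappa Q/2$. The last bracket is thus at most $25\kappa Q$.

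Initially $v=q$, so that $\|u\|^2\le2Q$. After $n$ updates, $\E\|u\|^2\le27\kappa Q$. As $\|v\|^2\le2\|u\|^2+2\nu^2d$, the final value $v_k:=\mu_k(c_{k+1}-x_k)$ satisfies, after removing the conditioning,
\begin{equation}
\E\|v_k\|^2\le56\kappa\,\E[Q_k].
\label{eq:phase}
\end{equation}

\emph{ii) Consecutive phases.} By~\eqref{eq:prox}, $\mu_{k+1}(x_{k+1}-x_k)=2v_k-q_{k+1}$. Convexity of $\Phi$ gives $\langle q_{k+1}-q_k,2v_k-q_{k+1}\rangle\ge0$, so that
\begin{align*}
\|q_{k+1}\|^2&\le\langle q_{k+1},q_k+2v_k\rangle-2\langle q_k,v_k\rangle\\
&\le\tfrac12\|q_{k+1}\|^2+\tfrac12\|q_k\|^2+2\|v_k\|^2.
\end{align*}
Hence, $Q_{k+1}\le Q_k+4\|v_k\|^2$, and~\eqref{eq:phase} yields $\E[Q_{k+1}]\le(1+224\kappa)\E[Q_k]$. Since $224\kappa K\le1$,
\begin{equation*}
\E[Q_{K-1}]\le e^{224\kappa K}dp^2\le(1+448\kappa K)dp^2\le3dp^2.
\end{equation*}

\emph{iii) The output.} As $\mu_{K-1}=2^{\alpha-1}\ge\alpha$, Lemma~\ref{lem:convex} gives $\|G(c_K)-G(x_{K-1})\|\le\|v_{K-1}\|$. Therefore,
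\begin{align*}
\E\|G(c_K)-r\|^2&\le2\E\|q_{K-1}\|^2+2\E\|v_{K-1}\|^2\\
&\le(896K+336)\kappa dp^2\le\beta^2dp^2/2.
\end{align*}
Markov's inequality and $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ complete the proof.
\end{proof}

\subsection{Layered Probing}
\label{sec:layered}
By~\eqref{eq:compare}, a fitted layer may deliver only about half of its target load. We measure what it delivers and assign the rest to the next layer.

The method maintains residuals $r_\tau$ for $\tau\in\T$, initially $(1-\gamma/2)p$, and a list of layers, initially empty. The active set is $\mathcal A=\{\tau:r_\tau>\gamma p/4\}$. We write $d=|\mathcal A|$ and $r(\mathcal A)=\sum_{\tau\in\mathcal A}r_\tau$. While $\mathcal A\ne\emptyset$, and at most $12\alpha$ times, the method makes the following \emph{attempt}.
\begin{enumerate}
\item \emph{Fit.} Obtain $h=c_K$ from Sec.~\ref{sec:fit}, with the residuals on $\mathcal A$ as targets.
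\item \emph{Measure.} Draw $16\alpha+1$ groups of $n'=\lceil144\sigma^2t^2/(\varepsilon\beta^2)\rceil$ samples of~\eqref{eq:estimator} at $h$ with $\theta=1$. For $\tau\in\mathcal A$, let $\hat m_\tau$ be the non-negative part of the median of the group means.
\item \emph{Decide.} Accept $h$ if
\begin{equation}
\sum_{\tau\in\mathcal A}[\hat m_\tau-r_\tau]_+\le2\beta dp,\quad\|\hat m\|_1\ge\frac{r(\mathcal A)}{3}.
\label{eq:accept}
\end{equation}
In that case, append $h$ to the list and subtract $\hat m_\tau$ from $r_\tau$ for all $\tau\in\mathcal A$.
\end{enumerate}
The output is $f=\max_jh_j-2$, where $h_j$ are the accepted layers.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{i) Number of layers.} Since $r(\mathcal A)\ge\gamma dp/4$ and $\beta\le\gamma/96$,
\begin{equation}
2\beta dp\le r(\mathcal A)/12.
\label{eq:small}
\end{equation}
After an acceptance, the sum of the active residuals is at most
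\begin{align*}
\sum_{\tau\in\mathcal A}[r_\tau-\hat m_\tau]_+&=r(\mathcal A)-\|\hat m\|_1+\sum_{\tau\in\mathcal A}[\hat m_\tau-r_\tau]_+\\
&\le\tfrac34\,r(\mathcal A).
\end{align*}
This sum starts below $\varepsilon$, and $(3/4)^{3\alpha}\varepsilon\le2^{-\alpha}\le\gamma p/4$. Hence, the active set is empty after at most $3\alpha$ acceptances.

\emph{ii) Measurements.} Let $m=m(h)$. We call a measurement \emph{correct} if for all $\tau\in\mathcal A$
\begin{equation}
|\hat m_\tau-m_\tau|\le\frac{\beta}{3t}(\varepsilon+\|m\|_1).
\label{eq:correct}
\end{equation}
Assume~\eqref{eq:weight}. By~\eqref{eq:variance}, a group mean has standard deviation at most $\beta(\varepsilon+\|m\|_1)/(12t)$. Its bias is at most $2^{-\alpha}\le\beta p/6$. By Chebyshev's inequality, it meets the bound~\eqref{eq:correct} with probability at least $3/4$. By Hoeffding's inequality, the median misses the bound with probability at most $e^{-2\alpha}$. Thus, a measurement is incorrect with probability at most $te^{-2\alpha}$.

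Suppose a layer is accepted after a correct measurement. Then~\eqref{eq:accept} gives $\|\hat m\|_1\le(1-\gamma/2+2\beta)\varepsilon\le\varepsilon$. Summing~\eqref{eq:correct} over $\tau$ shows that $\|m\|_1\le2\varepsilon$, so that $|\hat m_\tau-m_\tau|\le\beta p$.

\emph{iii) Loads.} As long as all measurements are correct, i) and ii) show that
\begin{equation}
|L_\tau-((1-\gamma/2)p-r_\tau)|\le3\alpha\beta p
\label{eq:track}
\end{equation}
for all $\tau\in\T$. By~\eqref{eq:accept}, each acceptance increases $\sum_\tau[-r_\tau]_+$ by at most $2\beta\varepsilon$. Consequently,
\begin{equation}
\sum_{\tau\in\T}L_\tau\le(1-\gamma/2+9\alpha\beta)\varepsilon=(1-\gamma/4)\varepsilon.
\label{eq:budget}
\end{equation}
With~\eqref{eq:shares}, this establishes~\eqref{eq:weight} for the next attempt. The probability that a first incorrect measurement ever occurs is therefore at most $12\alpha te^{-2\alpha}\le\delta/2$.

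If none occurs and the active set becomes empty, then~\eqref{eq:track} gives $L_\tau\ge(1-3\gamma/4-3\alpha\beta)p\ge(1-\gamma)p$ for all $\tau$. By~\eqref{eq:budget} and Lemma~\ref{lem:loads}, $f$ is efficient.

\emph{iv) Termination.} We call an attempt \emph{good} if the conclusion of Lemma~\ref{lem:fit} holds. A good attempt has $\|m\|_1\le\|G(h)\|_1\le\varepsilon$, so a correct measurement has errors of at most $\beta p$. The first condition in~\eqref{eq:accept} then follows from $m\le G$. By~\eqref{eq:compare},
\begin{equation*}
\|\hat m\|_1\ge\frac{r(\mathcal A)-\beta dp}{2}-d2^{-\alpha}-\beta dp\ge\frac{r(\mathcal A)}{2}-2\beta dp,
\end{equation*}
and~\eqref{eq:small} gives the second condition. Thus, a good attempt with a correct measurement is accepted.

We also count as good those of the $12\alpha$ attempts that are not needed or that follow an incorrect measurement. By Lemma~\ref{lem:fit}, each attempt is then good with conditional probability at least $1/2$. The number of good attempts stochastically dominates a binomial variable with parameters $12\alpha$ and $1/2$. It is below $3\alpha$ with probability at most $e^{-3\alpha/2}\le\delta/2$. Together with i) and iii), the method succeeds with probability at least $1-\delta$.

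\emph{v) Number of probes.} We have $1/\kappa=O(\alpha^3/\gamma^2)$ and $\ln(1/\kappa)\le\alpha$. Hence, $n=O(\alpha^{10}t^2/(\varepsilon\gamma^2))$ and $n'=O(\alpha^8t^2/(\varepsilon\gamma^2))$. The total is at most $12\alpha(Kn+(16\alpha+1)n')=O(\alpha^{12}t^2/(\varepsilon\gamma^2))$.
\end{proof}

\subsection{The Cost of Non-additivity}
\label{sec:lower}
We use the tandem~\eqref{eq:tandem} with $R=4t$ and the nominal service $\bar X(\tau)=4(t-\tau)$. In each replica, at most one instant $\tau\in\T$ suffers a \emph{drop}, i.e., $X(\tau)=\bar X(\tau)-W$ with $W\in[1,4]$. At all other instants $X=\bar X$. Every such $X$ is non-negative and non-increasing.

This construction shows that no factor $c>1$ can replace $1-\gamma$ in~\eqref{eq:efficient} for $\zeta<1$, even if the system is known. Let each instant suffer a drop of size one with probability $c'p$, where $1<c'<\min\{c,2\}$. The analogue of~\eqref{eq:pointwise} forces $f>\bar X-1$ everywhere, so that $V(f)\ge c'\varepsilon>\varepsilon$.

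The proof of Theorem~\ref{thm:lower} varies one instant at a time, as in Assouad's method~\cite{yu}. The departures hide where a drop occurred, which has an effect like that of a communication constraint in distributed estimation~\cite{han}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\omega\in\{0,1\}^{\T}$, let instant $\tau$ suffer a deep drop, uniform on $[3,4]$, with probability $(1-10\gamma+8\gamma\omega_\tau)p\ge p/2$. Let it suffer a shallow drop, uniform on $[1,2]$, with probability $8\gamma p$. These $2t$ events are disjoint, and none of them occurs with probability more than $1/2$.

\emph{i) An efficient curve reveals much of $\omega$.} For an output $f$, let $\mathcal L=\{\tau:f(\tau)\le\bar X(\tau)-1\}$. Assume that $f$ is efficient. We have $\Prob[X(\tau)<\bar X(\tau)-2]\le(1-2\gamma)p$. By~\eqref{eq:pointwise}, $f(\tau)>\bar X(\tau)-3$, so every deep drop violates $f$. If $\omega_\tau=0$, then $\Prob[X(\tau)<\bar X(\tau)]=(1-2\gamma)p$, and~\eqref{eq:pointwise} gives $\tau\notin\mathcal L$. Outside $\mathcal L$, shallow drops violate $f$ as well. Hence,
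\begin{equation*}
\varepsilon\ge V(f)\ge(1-2\gamma)\varepsilon+8\gamma p\,|\{\tau\notin\mathcal L:\omega_\tau=1\}|.
\end{equation*}
We conclude that
\begin{equation}
\mathcal L\subseteq\{\tau:\omega_\tau=1\},\qquad|\mathcal L|\ge\|\omega\|_1-t/4.
\label{eq:decode}
\end{equation}

\emph{ii) Information needed.} Draw $\omega$ uniformly. Let $\mathcal E_\tau$ be the event that $\tau\in\mathcal L$ and $\omega_s=1$ for all $s\in\mathcal L\setminus\{\tau\}$. For $i\in\{0,1\}$, put $\pi_i=\frac1t\sum_\tau\Prob[\mathcal E_\tau\mid\omega_\tau=i]$. By~\eqref{eq:decode},
\begin{equation*}
\sum_\tau\Prob[\mathcal E_\tau,\ \omega_\tau=1]\ge\frac t4-\frac{3t}{4}\delta\ge\frac t8,
\end{equation*}
so that $\pi_1\ge1/4$. The events $\mathcal E_\tau\cap\{\omega_\tau=0\}$ are disjoint and imply that the method fails, so that $\pi_0\le2\delta/t$.

Let $P_\omega$ be the joint law of the method's random choices and observations. Let $\omega^\tau$ be $\omega$ with entry $\tau$ set to zero, and let $\mathrm{KL}$ denote relative entropy. The event $\mathcal E_\tau$ is determined by the output and by the entries of $\omega$ other than $\tau$. Data processing and the joint convexity of $\mathrm{KL}$ give
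\begin{align}
\frac2t\,\E\sum_{\tau:\omega_\tau=1}\mathrm{KL}(P_\omega\|P_{\omega^\tau})&\ge\mathrm{KL}(\mathrm{Ber}(\pi_1)\|\mathrm{Ber}(\pi_0))\nonumber\\
&\ge\pi_1\ln(1/\pi_0)-\ln2\nonumber\\
&\ge\frac14\ln\frac{t}{32\delta}.
\label{eq:needed}
\end{align}

\emph{iii) Information per probe.} By~\eqref{eq:tandem}, the departure process is determined by $D(t)$. Fix a probe $A$, and let $\bar D$ be the value of $D(t)$ without a drop. Put $\ell_\tau=A(\tau)+\bar X(\tau)-\bar D\ge0$. A drop of size $W$ at $\tau$ results in $\bar D-D(t)=[W-\ell_\tau]_+$. The law $F_\omega$ of $\bar D-D(t)$ thus has an atom of mass at least $1/2$ at zero and a density on $(0,4]$.

Let $\psi_\tau(y)$ be the indicator of $y+\ell_\tau\in[3,4]$, and let $\psi=\sum_\tau\psi_\tau$. For every $\omega$, the density is at least $p\psi(y)/2$. Changing $\omega_\tau$ changes the density by $8\gamma p\,\psi_\tau(y)$ and the atom by at most $8\gamma p$. We bound relative entropy by the $\chi^2$-divergence and use $\sum_\tau\psi_\tau^2=\psi$ to obtain
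\begin{align*}
\sum_{\tau:\omega_\tau=1}\mathrm{KL}(F_\omega\|F_{\omega^\tau})&\le(8\gamma p)^2\Bigl(2t+\int_0^4\frac2p\,dy\Bigr)\\
&\le640\gamma^2p.
\end{align*}
This holds for every probe. By the chain rule, each $\mathrm{KL}(P_\omega\|P_{\omega^\tau})$ is a sum of at most $N$ per-probe divergences, averaged under the same law $P_\omega$ for all $\tau$. The left-hand side of~\eqref{eq:needed} is therefore at most $1280N\gamma^2\varepsilon/t^2$, which proves the claim.
\end{proof}

For comparison, consider a single additive link and $\zeta>0$. A burst reveals all of $X$~\cite{becker}, and the classical construction of~\cite{wald,tukey} applies. Take $N$ samples of $X$ and add independent noise that is uniform on $[0,\zeta]$ to each entry. For $\tau=0,\dots,t-1$ in turn, let $h(\tau)$ be the $k$th smallest entry at $\tau$ among the remaining samples, and remove the $k$ samples up to that value. For continuous marginals and $kt\le N$, the Wald--Tukey theorem states that the probability of each region $\{x:x(\tau)\le h(\tau),\ x(s)>h(s)\ \forall s<\tau\}$ is distributed as the $k$th smallest of $N$ uniform variables on $[0,1]$.

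With $k=\lceil(1-\gamma/2)pN\rceil$ and $N=O(t\ln(2t/\delta)/(\varepsilon\gamma^2))$, Chernoff's bound places all these probabilities in $[(1-\gamma)p,p]$ with confidence $1-\delta$. The regions are disjoint, so $h-\zeta$ is $(\gamma,\zeta)$-efficient. By Theorem~\ref{thm:lower}, adding a second link raises the worst-case effort by a factor of order at least $t$.

\section{Conclusions}
\label{sec:conclusion}
The deviation from additivity limits the accuracy of minimal probing, but it does not limit what probes can reveal. For min-plus linear systems with independent regenerations and a fixed horizon, layered probing finds a service curve that is valid with prescribed confidence and efficient up to any positive slack and tolerance. It uses one bit of each probe's response. For small slack and tolerance, observing all departures cannot reduce the worst-case number of probes by more than logarithmic factors. The method is fully adaptive, whereas minimal probing has two phases, and its constants are too large for direct use. Reducing the constants and determining how much adaptivity is needed remain open.

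\begin{thebibliography}{99}
\bibitem{chang} C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.
\bibitem{leboudec} J.-Y. Le Boudec and P. Thiran, \emph{Network Calculus}. Springer, 2001.
\bibitem{becker} N. Becker and M. Fidler, ``A non-stationary service curve model for performance analysis of transient phases,'' in \emph{Proc. ITC 27}, 2015, arXiv:1506.04657.
\bibitem{becker2} N. Becker and M. Fidler, ``A non-stationary service curve model for estimation of cellular sleep scheduling,'' arXiv:1608.04024, 2016.
\bibitem{fain} B. Fain, A. Goel, and K. Munagala, ``The core of the participatory budgeting problem,'' in \emph{Proc. WINE}, 2016.
\bibitem{liebeherr} J. Liebeherr, M. Fidler, and S. Valaee, ``A system-theoretic approach to bandwidth estimation,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, 2010.
\bibitem{luebben} R. L\"ubben, M. Fidler, and J. Liebeherr, ``Stochastic bandwidth estimation in networks with random service,'' \emph{IEEE/ACM Trans. Netw.}, vol. 22, 2014.
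\bibitem{wald} A. Wald, ``An extension of Wilks' method for setting tolerance limits,'' \emph{Ann. Math. Statist.}, vol. 14, 1943.
\bibitem{tukey} J. W. Tukey, ``Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case,'' \emph{Ann. Math. Statist.}, vol. 18, 1947.
\bibitem{blum} A. Blum, Y. Mansour, and J. Morgenstern, ``Learning valuation distributions from partial observation,'' arXiv:1407.2855, 2014.
\bibitem{cherapanamjeri} Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis, ``Estimation of standard auction models,'' arXiv:2205.02060, 2022.
\bibitem{aurenhammer} F. Aurenhammer, F. Hoffmann, and B. Aronov, ``Minkowski-type theorems and least-squares clustering,'' \emph{Algorithmica}, vol. 20, 1998.
\bibitem{genevay} A. Genevay, M. Cuturi, G. Peyr\'e, and F. Bach, ``Stochastic optimization for large-scale optimal transport,'' arXiv:1605.08527, 2016.
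\bibitem{genans} F. Genans, A. Godichon-Baggioni, F.-X. Vialard, and O. Wintenberger, ``Stochastic optimization in semi-discrete optimal transport: Convergence analysis and minimax rate,'' arXiv:2510.25287, 2025.
\bibitem{flaxman} A. D. Flaxman, A. T. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
\bibitem{rockafellar} R. T. Rockafellar, ``Monotone operators and the proximal point algorithm,'' \emph{SIAM J. Control Optim.}, vol. 14, 1976.
\bibitem{allenzhu} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{davis} D. Davis and D. Drusvyatskiy, ``Complexity of finding near-stationary points of convex functions stochastically,'' arXiv preprint, 2018.
\bibitem{yu} B. Yu, ``Assouad, Fano, and Le Cam,'' in \emph{Festschrift for Lucien Le Cam}. Springer, 1997.
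\bibitem{han} Y. Han, A. \"Ozg\"ur, and T. Weissman, ``Geometric lower bounds for distributed parameter estimation under communication constraints,'' in \emph{Proc. COLT}, 2018.
\end{thebibliography}
\end{document}
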